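\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\newcommand{\eq}{\triangleq}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\x}{{\textbf{\textit{x}}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE When Individual Testing Is Optimal\\ for Threshold Decoding}

\medskip

\begin{center}
\parbox{11.8cm}{\footnotesize
\textbf{Abstract.}
Let $2 \le s < t$ be integers. Suppose that $N$ non-adaptive disjunctive group tests on $t$ elements must decide, without error, whether more than $s$ elements are defective, and that the decoder only compares the number of positive responses with a threshold. Individual testing does this with $N=t$. We prove that for $t \le c\,s^3/\ln^2 s$ it is the only solution with $N \le t$. We also prove that every solution satisfies $1/N \le 1/t + C/(s^3 \ln s)$. Here $c$ and $C$ are absolute constants, and nothing is assumed about the threshold or the weights of the codewords. Thus pooling first saves a test at $t = s^{3+o(1)}$, whereas for an unrestricted decoder this happens at $t \sim s^2$. For $t$ bounded by a fixed power of $s$, the optimal number of tests has order $\min\{t, s^3 \ln s\}$. In this range the better of individual testing and random coding can therefore be improved by at most a constant factor.}
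\end{center}

\section{Statement of Problem}

Let $N$, $t$, $s$ and $T$ be positive integers with $2 \le s < t$. We write $[t] \eq \{1,\dots,t\}$, $[z]^+ \eq \max\{z,0\}$ and $[z]^- \eq [-z]^+$. A \textit{code of length $N$ and size $t$} is a binary matrix
$$
X = \|x_i(j)\|, \quad i \in [N], \; j \in [t].
$$
Its rows are tests, its columns (\textit{codewords}) are elements, and $x_i(j)=1$ means that test $i$ contains element $j$. If $\S \subseteq [t]$ is the set of defective elements, the outcomes form the Boolean sum $\x(\S)$ of the columns indexed by $\S$. Its weight $|\x(\S)|$ is the number of positive responses.

\subsection{Disjunctive and Threshold Disjunctive Codes}

\begin{definition}[\cite{ks}]
$X$ is a \textit{disjunctive $s$-code} if $\x(\S \cup \{j\}) \ne \x(\S)$ whenever $|\S| \le s$ and $j \notin \S$.
\end{definition}

\begin{definition}[\cite{src,tdc}]
$X$ is an \textit{$s^T$-code} if
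$$
|\x(\S)| \le T \ \text{ for all } |\S| \le s, \qquad |\x(\S)| \ge T+1 \ \text{ for all } |\S| \ge s+1.
$$
\end{definition}

D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{src} studied the problem of deciding between $|\S| \le s$ and $|\S| \ge s+1$. Some decoder solves it without error exactly when $X$ is a disjunctive $s$-code. The \textit{threshold decision rule}, which compares $|\x(\S)|$ with $T$, does so exactly when $X$ is an $s^T$-code. In particular, every $s^T$-code is a disjunctive $s$-code.

\subsection{Individual Testing}

Denote by $N_s(t)$ the minimal length of an $s^T$-code of size $t$, where the minimum is also taken over $T$. A permutation matrix, i.e., \textit{individual testing}, is an $s^T$-code with $T=s$. Hence $N_s(t) \le t$. Put
$$
t^*(s) \eq \min\{t>s : N_s(t) < t\}.
$$
We ask how many elements are needed before pooling saves one test, and how many before it saves a positive fraction of the tests.

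For disjunctive $s$-codes the first question is classical. Bassalygo's bound (see \cite{dr}) shows that $N<t$ forces $N \ge \binom{s+2}{2}$, and Erd\H{o}s, Frankl and F\"uredi \cite{eff} conjectured the bound $(s+1)^2$. Huang and Liu \cite{hl} proved the conjecture asymptotically, and Hu and Zhang proved it in full.

\begin{theorem}[\cite{hz}]
\label{thEFF}
A disjunctive $s$-code with $N<t$ has length $N \ge (s+1)^2$.
\end{theorem}

Affine planes attain this bound when $s+1$ is a prime power. For fixed $k$ and $t \le s^k$, Reed--Solomon codes give disjunctive $s$-codes of length $O(s^2)$ \cite{ks}, which is better than random coding by a factor of order $\ln s$. So for polynomial $t$ the disjunctive property alone cannot give a lower bound on $N_s(t)$ beyond the order $s^2$.

\section{Bounds on the Length of $s^T$-Codes}

We first recall what is known. The Reed--Solomon construction of $s^T$-codes in \cite{tdc} has length $\Omega(s^4)$, and random coding \cite{src,tdc} does better. We need the following finite form of the random coding bound.

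\begin{theorem}[cf.\ \cite{tdc}]
\label{thRandom}
$N_s(t) \le 4s(s+1)\lceil (s+1)\ln t\rceil$.
\end{theorem}

\begin{proof}
Take $w=\lceil (s+1)\ln t\rceil$ blocks of $b=4s(s+1)$ rows. Give each column one uniformly random $1$ in each block, independently, and put $T=sw$. Any $s$ columns cover at most $T$ rows. Expose $s+1$ fixed columns in turn, and let $\ell$ count the ones that fall into rows already covered. Then $\E\, 8^{\ell} \le \prod_{k=1}^{s}(1+7k/b)^w \le e^{7w/8}$. These columns cover at most $T$ rows only if $\ell \ge w$, which has probability at most $8^{-w}e^{7w/8} \le t^{-s-1}$. The union bound completes the proof.
\end{proof}

In the converse direction, it was noted in \cite{tdc} that a bound of De Bonis \cite{db} limits the asymptotic rate to $O(s^{-3}\log s)$ if $T/N=O(1/s)$. For unrestricted $T$ it gives only $O(s^{-2}\log s)$, and the cubic bound was left there as a conjecture. We know of no published lower bound on $t^*(s)$ beyond Theorem~\ref{thEFF}. Our main results are two cubic bounds for finite $t$ and arbitrary $T$.

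\begin{theorem}
\label{thExact}
There is an absolute constant $c>0$ such that, if $s < t \le c\,s^3/\ln^2 s$, then every $s^T$-code of size $t$ and length $N \le t$ is a permutation matrix. In particular, $N_s(t)=t$.
\end{theorem}

\begin{theorem}
\label{thApprox}
There is an absolute constant $C$ such that, for all $2 \le s < t$,
$$
\frac{1}{N_s(t)} \le \frac1t + \frac{C}{s^3 \ln s}.
$$
\end{theorem}

Theorems~\ref{thRandom}--\ref{thApprox} immediately give

\begin{corollary}
Let $s \to \infty$.

\textnormal{\textbf{1.}} $c\,s^3/\ln^2 s < t^*(s) \le (12+o(1))\,s^3 \ln s$.

\textnormal{\textbf{2.}} The ratio $N_s(t)/t$ tends to $1$ if $t/(s^3\ln s) \to 0$, and to $0$ if $t/(s^3 \ln s) \to \infty$.

\textnormal{\textbf{3.}} For fixed $k$, uniformly in $s<t \le s^k$, we have $N_s(t) = \Theta(\min\{t, s^3 \ln s\})$.
\end{corollary}

Thus, for polynomial $t$, no construction of $s^T$-codes can repeat the logarithmic gain that Reed--Solomon codes give in the disjunctive case. Table~1 compares the two decoders.

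\begin{table}[ht]
\caption{Deciding without error whether $|\S| \le s$ ($k>3$ is fixed)}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
& Any decoder & Threshold rule\\
\hline
Least $t$ for which $N<t$ is possible & $(1+o(1))s^2$ & $s^{3+o(1)}$\\
\hline
Least $t$ for which $N \le t/2$ is possible & $\Theta(s^2)$ & $\Theta(s^3\ln s)$\\
\hline
Optimal $N$ for $s^3\ln s \le t \le s^k$ & $\Theta(s^2)$ & $\Theta(s^3\ln s)$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
The bounds on $t^*(s)$ differ by a factor of order $\ln^3 s$. We do not treat the rate for fixed $s$ and $t \to \infty$, or the case of positive error probability \cite{src,hyp}.
\end{remark}

\begin{remark}
Several ideas in the proofs are borrowed. Choosing part of a set at random and the rest according to its interaction with that part is the discrepancy argument of Erd\H{o}s and Spencer \cite{es}. The comparison of row and column Gram matrices is the one behind the Welch bound \cite{w}. The orthogonal expansion in Section~\ref{secApprox} is Hoeffding's \cite{h}. Splitting a linear dependence among codewords into positive and negative parts is a standard device, used also in \cite{hz}.
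\end{remark}

\section{Auxiliary Lemmas}
\label{secLemmas}

Theorems~\ref{thExact} and~\ref{thApprox} are trivial for bounded $s$ once $c$ and $C$ are adjusted, so from now on $s$ is sufficiently large. The letter $C$ denotes absolute constants which may change from line to line. In this section $X$ is an $s^T$-code with
\begin{equation}
\label{stand}
N \le t, \qquad s^2/2 \le t \le s^4.
\end{equation}
We show that almost all elements add nearly the same number of positive responses to a given defective set.

Put $Z \eq N-T$. A set of at most $s$ elements leaves at least $Z$ tests negative, and a larger set leaves at most $Z-1$. Let $\mu$ be the uniform distribution on $[t]$. For a distribution $\nu$ on $[t]$, put $p_i(\nu) \eq \sum_j \nu(j)x_i(j)$. Define
$$
p_i \eq p_i(\mu), \quad q_i \eq 1-p_i, \quad \bar x_i(j) \eq x_i(j)-p_i, \quad p^* \eq \frac{10\ln s}{s},
$$
and let $I \eq \{i : p_i \le p^*\}$. \textit{All sums over $i$ run over $I$.} The other rows are negligible. Indeed, if a random set includes at least $s/2$ independent draws from a distribution $\nu \ge 0.99\mu$, then the expected number of negative tests outside $I$ is at most
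\begin{equation}
\label{heavy}
N(1-0.99p^*)^{s/2} \le s^{-0.95} \le 1/2.
\end{equation}

A \textit{sample} is a sequence $A=(A_1,\dots,A_a) \in [t]^a$ with $0 \le a \le s/100$. We also write $A$ for the set of its entries. The sample is \textit{regular} if it has at least $a-20$ distinct entries. If the entries are independent draws from a distribution under which every $a$-set has mass at most $\zeta$, then
\begin{equation}
\label{irreg}
\Pr\{A \text{ is not regular}\} \le (a\zeta)^{21}.
\end{equation}
Put $n \eq s-a$ and $Y_i \eq \prod_{k}(1-x_i(A_k))$, and introduce
$$
\Phi_k(\nu) \eq \sum_i Y_i(1-p_i(\nu))^k, \quad
G_A \eq \sum_i Y_i q_i^{n-1}p_i, \quad
\varphi_A(j) \eq \sum_i Y_i q_i^{n-1}\bar x_i(j).
$$
Thus $G_A+\varphi_A(j)$ is the mean number of tests in $I$ that element $j$ turns positive when it joins $A$ and $n-1$ random elements. For the empty sample we write $G$ and $\varphi$.

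Clearly $\sum_j \varphi_A(j)=0$ and $|\varphi_A(j)| \le N$. Also $\varphi_A(j) \ge -G_A$, with equality for $j \in A$. Since $q_i^{-a} \le e^{2ap^*} \le s^{0.2}$ for $i\in I$, we have
\begin{equation}
\label{crude}
q_i^{n-1} \le s^{0.2}q_i^{s-1}, \qquad G_A \le s^{0.2}G.
\end{equation}
If $A$ is uniformly random, then $\E G_A=G$ and $\E\varphi_A=\varphi$.

Call $\nu$ \textit{admissible} for $A$ if
$$
\nu \ge 0.99\mu, \qquad \|\nu\|_2 \le 2/s, \qquad \nu(A) \le 2/s.
$$
Norms and inner products in $\mathbb{R}^t$ are not normalized. The admissible distributions form a convex set containing $\mu$, and they satisfy $p_i(\nu) \le 0.02$ for $i \in I$.

\begin{lemma}
\label{lemWindow}
If $A$ is regular and $\nu$ is admissible, then $\Phi_n(\nu) \ge Z-1/2$ and $\Phi_{n+100}(\nu) \le Z-1$.
\end{lemma}

\begin{proof}
Adding $n$ independent draws from $\nu$ to $A$ gives a set of size at most $s$. Together with (\ref{heavy}), this proves the first inequality.

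For the second, add independent draws until the set has $s+1$ distinct elements, and let $\tau$ be the number of draws. Fix $i \in I$ with $Y_i=1$, put $u=1-p_i(\nu)$, and let $\nu' \le 2\nu$ be $\nu$ conditioned on avoiding test $i$. This test stays negative with probability $\E' u^{\tau} \ge u^{\E'\tau}$, where $\E'$ refers to draws from $\nu'$. It is therefore enough to show that $\E'\tau \le n+100$.

Every set of at most $s$ elements has $\nu'$-mass at most $2(0.01+s/t) \le 1/2$. Hence each new element has conditional distribution at most $2\nu'$, and its expected $\nu'$-mass is at most $2\|\nu'\|_2^2 \le 32/s^2$. So, whenever we wait for a new element, the mass $z$ of the current set satisfies $\E' z \le 4/s+32/s$. The expected number of repeated draws during this wait is $\E'[z/(1-z)] \le 72/s$. We need at most $\min\{n+21,s+1\}$ new elements, and so $\E'\tau \le n+21+72(s+1)/s \le n+100$.
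\end{proof}

\begin{lemma}
\label{lemHell}
Let $A$ be regular, let $\nu$ be admissible, and put $u_i \eq 1-p_i(\nu)$. Then $G_A \ge 1/200$,
$$
|\Phi_n(\nu)-\Phi_n(\mu)| \le CG_A, \qquad H(\nu) \eq \sum_i Y_i\big(u_i^{n/2}-q_i^{n/2}\big)^2 \le CG_A.
$$
\end{lemma}

\begin{proof}
Put $G(\nu)=\sum_i Y_iu_i^{n-1}(1-u_i)$, so that $G(\mu)=G_A$. Lemma~\ref{lemWindow} gives
\begin{equation}
\label{win}
1/2 \le \Phi_n(\nu)-(Z-1) \le 100\,G(\nu).
\end{equation}
In particular, $G_A \ge 1/200$. The convexity of $z^{n/2}$ implies
$$
u^n+q^n-2\Big(\frac{u+q}{2}\Big)^n \ge \frac12\big(u^{n/2}-q^{n/2}\big)^2.
$$
Applying (\ref{win}) to $\nu$, $\mu$ and $(\nu+\mu)/2$, we get $H(\nu) \le 200(G(\nu)+G_A)$.

It remains to bound $G(\nu)$. Write $1-u_i=(q_i-u_i)+p_i$ and use
$$
nu_i^{n-1}(q_i-u_i) \le q_i^n-u_i^n, \qquad u_i^{n-1} \le 2u_i^n \le 4q_i^n+4\big(u_i^{n/2}-q_i^{n/2}\big)^2.
$$
This yields $G(\nu) \le 100G_A/n+4G_A+4p^*H(\nu)$. Since $p^* \to 0$, it follows that $G(\nu) \le 6G_A$.
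\end{proof}

For $\psi \in \mathbb{R}^t$, put
$$
\|\psi\|_A \eq \|\psi\|_1+s\|\psi\|_2+s\sum_{j \in A}|\psi(j)|, \qquad \Delta_i(\psi) \eq \sum_j \psi(j)\bar x_i(j).
$$

\begin{lemma}
\label{lemLin}
Let $A$ be regular, and let $\lambda>0$ satisfy $\lambda \ge \|\psi\|_A$.

\textnormal{\textbf{1.}} If $\psi \ge 0$, then $-\langle \psi,\varphi_A\rangle \le C\lambda G_A/s$.

\textnormal{\textbf{2.}} For $\psi$ of arbitrary signs,
$$
|\langle \psi,\varphi_A\rangle| \le \frac{C\lambda G_A}{s}+\frac{Cs^{1.2}}{\lambda}\sum_i q_i^{n}\Delta_i(\psi)^2.
$$
\end{lemma}

\begin{proof}
Put $\alpha=1/(100\lambda)$ and $\Delta_i=\Delta_i(\psi)$, so that $\langle\psi,\varphi_A\rangle=\sum_i Y_iq_i^{n-1}\Delta_i$.

If $\psi \ge 0$, then $\nu_\psi=\mu+\alpha(\psi-\|\psi\|_1\mu)$ is admissible and $p_i(\nu_\psi)=p_i+\alpha\Delta_i$. By convexity, $\Phi_n(\nu_\psi)-\Phi_n(\mu) \ge -n\alpha\langle\psi,\varphi_A\rangle$. Statement~1 now follows from Lemma~\ref{lemHell}.

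In general, take $\nu=\nu_{[\psi]^+}$, $\nu'=\nu_{[\psi]^-}$ and $u_i=1-p_i(\nu)$. Then $1-p_i(\nu')=u_i+\alpha\Delta_i$, and therefore
$$
n\alpha\sum_i Y_iu_i^{n-1}\Delta_i \le \Phi_n(\nu')-\Phi_n(\nu) \le CG_A.
$$
Since $u_i \le q_i(1+0.02p^*)$, we have $u_i^{n/2} \le s^{0.1}q_i^{n/2}$. Hence
$$
|u_i^{n-1}-q_i^{n-1}| \le 2|u_i^n-q_i^n| \le 4s^{0.1}q_i^{n/2}\,\big|u_i^{n/2}-q_i^{n/2}\big|.
$$
The Cauchy--Schwarz inequality gives
$$
\langle\psi,\varphi_A\rangle \le \frac{C\lambda G_A}{s}+4s^{0.1}\Big(H(\nu)\sum_i q_i^n\Delta_i^2\Big)^{1/2}.
$$
Now use $H(\nu) \le CG_A$ and the inequality of arithmetic and geometric means. The same argument applies to $-\psi$.
\end{proof}

\section{Proof of Theorem~\ref{thExact}}

We first show that the centered columns of a short $s^T$-code are nearly orthogonal. Since $N \le t$, so are its rows. We then show that elements taken from one such row produce too many positive responses. Throughout this section $\eta \eq 10^{-5}$, and
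$$
B(j,l) \eq \sum_i q_i^{s-2}\,\bar x_i(j)\,\bar x_i(l).
$$

\subsection{Near Orthogonality}

\begin{lemma}
\label{lemOrth}
There are absolute constants $c_1,M>0$ with the following property. If an $s^T$-code satisfies \textnormal{(\ref{stand})} and $t \le c_1s^3/\ln^2 s$, then there is a set $J \subseteq [t]$ with $|J| \ge (1-\eta)t$ such that
$$
|\varphi(j)| \le \frac{MG}{s} \ \text{ for } j \in J, \qquad
\sum_{j,l \in J}\big(B(j,l)-G\,\ind\{j=l\}\big)^2 \le \eta t G^2.
$$
\end{lemma}

\begin{proof}
Let $A$ be a uniformly random sample of length $a=\lceil t\ln^2 s/(200c_1s^2)\rceil$. Then $\ln s \le a \le s/100$ and $a/t \le s^{-3/2}$. By (\ref{irreg}), $A$ is regular with probability at least $1-s^{-10}$.

For regular $A$, apply Statement~1 of Lemma~\ref{lemLin} to $\psi(j)=[\varphi_A(j)]^-\ind\{j \notin A\}$. As $\|\psi\|_A \le 3\sqrt t\,\|\psi\|_2$, we obtain
$$
\frac1t\sum_{j \notin A}\big([\varphi_A(j)]^-\big)^2 \le \frac{CG_A^2}{s^2}.
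$$
The vector $\varphi_A$ has zero sum and equals $-G_A$ on $A$, so also $\frac1t\sum_j|\varphi_A(j)| \le CG_A/s$. We average over $A$; irregular samples are negligible because $G \ge 1/200$. By Markov's inequality, for an absolute constant $M \ge 1$ at least $(1-\eta)t$ elements $j$ satisfy
\begin{equation}
\label{good}
\E|\varphi_A(j)| \le \frac{MG}{s}, \qquad
\E\,\frac{\ind\{j \notin A\}\big([\varphi_A(j)]^-\big)^2}{G_A} \le \frac{MG}{s^2},
\end{equation}
where $0/0=0$. Let $J$ be the set of these elements. For $j \in J$ we have $|\varphi(j)| \le MG/s$, so that $\sum_i q_i^{s-1}x_i(j)=(1+o(1))G$. Consequently, uniformly in $j,l \in J$,
\begin{equation}
\label{entries}
B(j,j)=(1+o(1))G, \qquad B(j,l) \ge -\sum_i q_i^{s-2}p_i\big(x_i(j)+x_i(l)\big) \ge -8p^*G.
\end{equation}

Fix $j \in J$ and put $f(l)=B(j,l)\ind\{l \in J\setminus\{j\}\}$. Let $\bar f$ and $v$ be the means of $f$ and $f^2$ under $\mu$, and let $\xi=\sum_{k=1}^a (f(A_k)-\bar f)$. We have $\E[\varphi_A(j) \mid A_k=l]=\varphi(j)-B(j,l)$ and $\sum_l B(j,l)=0$. Therefore
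\begin{multline}
\label{three}
av=-\E[\varphi_A(j)\xi] \le \E\big[[\varphi_A(j)]^+[\xi]^-\big]\\
+\E\big[\ind\{j \notin A\}[\varphi_A(j)]^-|\xi|\big]+\E\big[\ind\{j \in A\}G_A|\xi|\big].
\end{multline}

By (\ref{entries}), each summand of $\xi$ is at least $-8p^*G-\sqrt v$. Since $a \ge \ln s$, the one-sided Bernstein inequality gives
$$
\Pr\{\xi<-\theta\} \le s^{-20} \quad\text{for}\quad \theta=C\big(\sqrt{av\ln s}+p^*G\ln s\big).
$$
As $|\varphi_A(j)\xi| \le s^9$, the first term in (\ref{three}) is at most $MG\theta/s+s^{-11}$.

Conditioned on $Y_i=1$, the summands of $\xi$ remain independent. Each has variance at most $2v$ and squared mean at most $4p^*v$. Hence $\E[\xi^2 \mid Y_i=1] \le 2av+4a^2p^*v \le av\ln s$, and so $\E[G_A\xi^2] \le Gav\ln s$. By (\ref{good}) and the Cauchy--Schwarz inequality, the second term is at most $(G/s)\sqrt{Mav\ln s}$.

By (\ref{crude}) and $f(j)=0$, the third term is at most
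$$
(a/t)\,s^{0.2}G\,\E\big[\,|\xi| \;\big|\; A_1=j\,\big] \le 2s^{-1.3}G\sqrt{av}.
$$

Altogether $av \le CM(G/s)\sqrt{av\ln s}+CMG^2\ln^2 s/s^2$. Thus $av \le CM^2G^2\ln^2 s/s^2$, and
$$
\sum_{l \in J\setminus\{j\}}B(j,l)^2=tv \le CM^2c_1G^2.
$$
Choose $c_1$ so that the right-hand side is at most $\eta G^2/2$, sum over $j \in J$, and use (\ref{entries}) for the diagonal.
\end{proof}

We now pass from columns to rows. For a nonempty set $P \subseteq [t]$, let $\mu_P$ be the uniform distribution on $P$. In the situation of Lemma~\ref{lemOrth}, put $\pi_i \eq p_i(\mu_J)$, and let $U$ be the $I \times J$ matrix with entries $q_i^{(s-2)/2}(x_i(j)-\pi_i)$.

Let $Q$ be the orthogonal projection of $\mathbb{R}^J$ onto the vectors with zero sum. Then $U^{\top}U=QB_JQ$, where $B_J$ is the restriction of $B$ to $J \times J$. Hence the Frobenius norm satisfies $\|U^{\top}U-G\,\Id\|_F^2 \le (\eta t+1)G^2$. The matrices $U^{\top}U$ and $UU^{\top}$ have the same nonzero eigenvalues, so
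$$
0 \le \|UU^{\top}-G\,\Id\|_F^2 \le (\eta t+1+|I|-|J|)\,G^2.
$$
Since $|I| \le N \le t$, we conclude that
\begin{equation}
\label{rows}
N \ge |I| \ge (1-3\eta)t, \qquad \|UU^{\top}-G\,\Id\|_F^2 \le 3\eta tG^2.
\end{equation}

\subsection{Existence of an Individual Test}

\begin{lemma}
\label{lemPrivate}
There is an absolute constant $c>0$ such that every $s^T$-code with $N \le t \le c\,s^3/\ln^2 s$ has a row of weight at most $1$.
\end{lemma}

\begin{proof}
Let $c \le c_1/8$, and suppose that all rows have weight at least $2$.

\textit{Step 1: the quantity $G$ is large.} We start with Bassalygo's argument. If $|\S| \le s$ and $j \notin \S$, then column $j$ has at least $s+1-|\S|$ ones outside $\x(\S)$. Otherwise we could cover each of these ones by another column, contrary to the disjunctive property. Adding $s+1$ columns one at a time, we get $N \ge \binom{s+2}{2}$. So (\ref{stand}) holds, and Lemma~\ref{lemOrth} applies.

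Put $k=\lfloor s/\ln s\rfloor$, and draw $s-k+1$ elements independently from $\mu$. With probability at least $1/2$ the last one is new, and then it turns at least $k+1$ tests positive. By (\ref{heavy}),
$$
(k+1)/2 \le \sum_i q_i^{s-k}p_i+1/2 \le e^{20}G+1/2.
$$
In particular, $G \to \infty$ as $s \to \infty$.

\textit{Step 2: choice of a row.} We claim that fewer than $t/4$ rows have $p_i>1/s$. A random set of $\lfloor s/2\rfloor$ columns covers each such row with probability at least $1/3$. If the claim failed, some $\lfloor s/2\rfloor$ columns would therefore cover at least $t/12$ rows. Delete these columns and all the rows that they cover. What remains is a threshold code with parameter $\lceil s/2\rceil$, size $t-\lfloor s/2\rfloor$ and length at most $11t/12$. It satisfies the hypotheses of Lemma~\ref{lemOrth} and violates the first inequality in (\ref{rows}). This proves the claim.

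Thus at least $t/2$ rows of $I$ have $p_i \le 1/s$. By (\ref{rows}), one of them, say $i_0$, indexes a row of $UU^{\top}-G\,\Id$ with squared norm at most $6\eta G^2$. Put
$$
P=\{j \in J : x_{i_0}(j)=1\}, \qquad r=|P| \le t/s.
$$
The diagonal entry $(UU^{\top})_{i_0i_0}=q_{i_0}^{s-2}r(1-\pi_{i_0})$ is within $G/4$ of $G$, and $q_{i_0}^{s-2} \ge 1/e$. In particular, $r>0$. With $\rho_i=p_i(\mu_P)$ we have $(UU^{\top})_{i_0i}=(q_{i_0}q_i)^{(s-2)/2}\,r(\rho_i-\pi_i)$. It follows that
\begin{equation}
\label{star}
3G/4 \le r \le 4G, \qquad \sum_{i \ne i_0}q_i^{s-2}(\rho_i-\pi_i)^2 \le 32\eta.
\end{equation}

Put $m=\lceil\kappa\sqrt G\,\rceil$, where the absolute constant $\kappa \ge 1$ is chosen at the end. Since $G \to \infty$, we have $2 \le m \le r$ and $2m \le G$. Also $G \le 2t/s \le 2cs^2/\ln^2 s$, so $mp^* \le 1/10$ if $c$ is small enough in terms of $\kappa$.

Apply Lemma~\ref{lemHell} to the empty sample and $\nu=(1-m/s)\mu+(m/s)\mu_J$. Here $s|u_i-q_i|=m|\pi_i-p_i| \le mp^* \le 1/10$. By the mean value theorem, $|u_i^{s/2}-q_i^{s/2}| \ge \frac14 q_i^{s/2-1}m|\pi_i-p_i|$. Hence $m^2\sum_i q_i^{s-2}(\pi_i-p_i)^2 \le CG$, and (\ref{star}) gives
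\begin{equation}
\label{quad}
m^2\sum_{i \ne i_0}q_i^{s-2}(\rho_i-p_i)^2 \le 64\eta m^2+CG.
\end{equation}

\textit{Step 3: a set with too many positive responses.} Choose $m$ distinct elements of $P$ at random. They all avoid test $i$ with probability
$$
z_i=\prod_{k=0}^{m-1}\Big[1-\frac{\rho_ir}{r-k}\Big]^+ \le (1-\rho_i)^m\exp\Big\{-\binom m2\frac{\rho_i}{r}\Big\}.
$$
We claim that, for $i \in I$,
\begin{equation}
\label{hyper}
z_i \le q_i^m-mq_i^{m-1}(\rho_i-p_i)+m^2(\rho_i-p_i)^2-\binom m2\frac{\rho_i}{8r}.
\end{equation}
By Taylor's formula, $(1-\rho_i)^m$ is at most the first two terms plus $\frac12m^2(\rho_i-p_i)^2$. If $\rho_i \le 1/m$, then $(1-\rho_i)^m \ge 1/4$ and $\binom m2\rho_i/r \le 1/2$, so the exponential factor supplies the last term. If $\rho_i>1/m$, then $1/r<\rho_i$ and $\rho_i-p_i \ge 0.9\rho_i$, so $\binom m2\rho_i/(8r) \le \frac12m^2(\rho_i-p_i)^2$. This proves (\ref{hyper}). For $i=i_0$ we have $z_i=0$ and $\rho_i=1$, and (\ref{hyper}) remains true with $2m$ in place of $m^2(\rho_i-p_i)^2$.

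Add $s-m$ independent draws from $\mu$ to the chosen elements. The resulting set has size at most $s$, so (\ref{heavy}) gives $Z-1/2 \le \sum_i q_i^{s-m}z_i$. We substitute (\ref{hyper}) and use (\ref{quad}) together with $q_i^{s-1} \le q_i^{s-m} \le 2q_i^{s-2}$:
$$
Z-\frac12 \le \sum_i q_i^s-m\langle\mu_P,\varphi\rangle+2m+128\eta m^2+CG-\binom m2\frac{G+\langle\mu_P,\varphi\rangle}{8r}.
$$
Here $\sum_i q_i^s \le Z-1+100G$ by (\ref{win}). Also $|\langle\mu_P,\varphi\rangle| \le MG/s$, because $P \subseteq J$, and $mM/s \le 1$. Since $r \le 4G$, we arrive at
$$
0 \le CG+128\eta m^2-\frac{m^2}{256} \le CG-\frac{m^2}{512}.
$$
The constant $C$ does not depend on $\kappa$, and $m^2 \ge \kappa^2G$. For large $\kappa$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thExact}]
We use induction on $t$. If $t=s+1$, then by the disjunctive property each column has a row of its own, so $X$ is a permutation matrix.

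Let $t>s+1$. Delete the row given by Lemma~\ref{lemPrivate}, together with a column $j$ outside which this row vanishes. By induction the remaining $s^T$-code is a permutation matrix. Hence $N=t$, $T=s$, and the columns of $X$ other than $j$ are distinct unit vectors. If column $j$ had two ones, then together with $s-1$ unit columns avoiding them it would cover at least $s+1$ rows, which is impossible. Column $j$ is also nonzero and differs from the other columns. So it is the missing unit vector.
\end{proof}

\section{Proof of Theorem~\ref{thApprox}}
\label{secApprox}

If $N<t$, many columns $j$ are linear combinations of the other columns. Each such relation gives two distributions of the sample $A$ under which element $j$ adds different numbers of positive responses. We show that the difference is larger than Lemma~\ref{lemLin} allows.

It suffices to find an absolute constant $L$ such that every $s^T$-code with $N<t \le 2N$ satisfies
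\begin{equation}
\label{goal}
t-N<\frac{Lt^2}{s^3\ln s}.
\end{equation}
Indeed, (\ref{goal}) gives $1/N-1/t \le 2L/(s^3\ln s)$. If $t>2N$, we keep only $2N$ columns (note that $N>s$) and get $1/N \le 4L/(s^3\ln s)$.

Let $K \ge 1$ be an absolute constant to be chosen later. Put $L=4K^2$ and suppose that (\ref{goal}) fails. Then $t \le s^4$, and $t \ge s^{2.99}$ by Theorem~\ref{thExact}. So Section~\ref{secLemmas} applies. Define
$$
\beta \eq \frac{t-N-1}{t}, \qquad \delta \eq \frac{K}{s^2}, \qquad d \eq \frac{2\delta^2t}{\beta}, \qquad a \eq \Big\lfloor\frac{s}{100}\Big\rfloor.
$$
Since $\beta \ge Lt/(2s^3\ln s)$, we have
\begin{equation}
\label{par}
\beta \ge s^{-0.02}, \qquad d \le \frac{\ln s}{s}, \qquad (1+d)^a \le s^{0.01}.
\end{equation}

\subsection{Two Distributions for Each Dependent Column}

Let $\Pi$ be the orthogonal projection of $\mathbb{R}^t$ onto the vectors orthogonal to all rows of $X$ and to $(1,\dots,1)$. Its trace is at least $\beta t$. Hence the set $J \eq \{j : \Pi_{jj} \ge \beta/2\}$ has size $|J| \ge \beta t/2 \ge s^{2.96}$.

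For $j \in J$, put $\gamma_j \eq e_j-\Pi e_j/\Pi_{jj}$, where $e_j$ is the $j$-th unit vector. Then
$$
\gamma_j(j)=0, \quad \sum_l\gamma_j(l)=1, \quad \sum_l\gamma_j(l)x_i(l)=x_i(j), \quad \|\gamma_j\|_2^2 \le 2/\beta.
$$
Moreover, $\|\sum_{j \in J}b_j\gamma_j\|_2 \le 3\|b\|_2/\beta$ for every $b \in \mathbb{R}^J$. Write $\E_\mu$ for the mean under $\mu$. The functions $h_j \eq \delta(t\gamma_j-1)$ therefore satisfy
\begin{gather}
\label{imit}
\E_\mu h_j=0, \qquad \E_\mu[h_jx_i]=\delta\,\bar x_i(j), \qquad \E_\mu h_j^2 \le d,\\
\label{op}
\E_\mu\Big(\sum_{j \in J}b_jh_j\Big)^2 \le \frac{9\delta^2t}{\beta^2}\,\|b\|_2^2.
\end{gather}

Put $h_j^\pm \eq [h_j]^\pm-\E_\mu[h_j]^\pm$. These functions have mean zero and second moment at most $d$. They are bounded below by $-\sqrt d$, and $h_j^+-h_j^-=h_j$. So $\nu_j^\pm \eq (1+h_j^\pm)\mu$ are distributions, and they are admissible for the empty sample. Put $q_{ij}^\pm \eq 1-p_i(\nu_j^\pm)$. By (\ref{imit}),
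\begin{equation}
\label{diff}
q_{ij}^--q_{ij}^+=\delta\,\bar x_i(j).
\end{equation}

Let $A$ be a uniformly random sample of length $a$, and define nonnegative vectors
$$
\psi^\pm(j) \eq \frac{1}{|J|}\prod_{k=1}^a\big(1+h_j^\pm(A_k)\big) \ \text{ for } j \in J, \qquad \psi^\pm(j) \eq 0 \ \text{ for } j \notin J.
$$
For any function $F$ of the sample and any $j\in J$, we have $\E[\psi^\pm(j)F]=\E_j^\pm F/|J|$, where $\E_j^\pm$ refers to independent draws from $\nu_j^\pm$. We shall apply Lemma~\ref{lemLin} to $\psi^+$ and to $\psi \eq \psi^+-\psi^-$, in both cases with
$$
\lambda \eq 1+\|\psi^+\|_A+\|\psi^-\|_A.
$$

\subsection{Upper Estimate}

We claim that, with $C$ independent of $K$,
\begin{equation}
\label{upper}
-\E\langle\psi^+,\varphi_A\rangle \le CG/s, \qquad |\E\langle\psi,\varphi_A\rangle| \le CG/s.
\end{equation}

First consider irregular samples. We have $\nu_j^\pm(l) \le 2/t+\delta|\gamma_j(l)|$, so every $a$-set has $\nu_j^\pm$-mass at most $2a/t+\delta\sqrt{2a/\beta} \le s^{-1.4}$. By (\ref{irreg}), irregular samples contribute at most $2Ns^{-8} \le G/s$ to each expectation in (\ref{upper}).

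Next we show that $\E[\lambda G_A] \le CG$. Since $\nu_j^\pm \ge (1-\sqrt d)\mu$ and $ap^*\sqrt d \to 0$, we have $(q_{ij}^\pm)^a \le 2q_i^a$ for $i \in I$. Thus $\E[\|\psi^\pm\|_1G_A] \le 2G$. Further, by (\ref{par}) and $\gamma_j(j)=0$,
$$
s\,\E\|\psi^\pm\|_2 \le s\Big(\frac{s^{0.01}}{|J|}\Big)^{1/2} \le s^{-0.4}, \qquad
s\,\E\sum_{j \in A}\psi^\pm(j) \le \frac{2as}{t} \le s^{-0.4}.
$$
For these two terms the bound $G_A \le s^{0.2}G$ suffices.

Finally we estimate $\Delta_i(\psi)$. Put $b_j=\bar x_i(j)/|J|$ for $j \in J$, so that $\|b\|_2^2 \le 4p_i/(\beta^2t)$. Expanding the products, we get
$$
\Delta_i(\psi)=\sum_{\emptyset \ne V \subseteq [a]}\ \sum_{j \in J}b_j\Big(\prod_{k \in V}h_j^+(A_k)-\prod_{k \in V}h_j^-(A_k)\Big).
$$
The terms belonging to different sets $V$ are orthogonal. If $|V|=r$, the difference of products telescopes, and the term splits into $r$ sums of the form
$$
\sum_{j \in J}b_j\,h_j(A_k)\prod_{k' \in V\setminus\{k\}}h_j^{\pm}(A_{k'}),
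$$
where the sign depends on $k'$. Average first over $A_k$, using (\ref{op}), and then over the other entries. Each such sum has second moment at most $9\delta^2t\beta^{-2}d^{r-1}\|b\|_2^2$. Hence, by (\ref{par}),
$$
\E\Delta_i(\psi)^2 \le \frac{36\delta^2p_i}{\beta^4}\sum_{r=1}^a\binom ar r^2d^{r-1}
\le \frac{36\delta^2p_i}{\beta^4}\,a(1+ad)(1+d)^a \le s^{-2.8}p_i.
$$
By (\ref{crude}), this gives $s^{1.2}\sum_i q_i^n\,\E\Delta_i(\psi)^2 \le s^{-1.4}G$. As $\lambda \ge 1$, Lemma~\ref{lemLin} now yields (\ref{upper}).

\subsection{Lower Estimate}

For $y,z \ge 0$ we have $\min\{y,z\}^2 \ge y^2/2-(y-z)^2$. Applying Lemma~\ref{lemHell} to the empty sample and $\nu_j^+$, we therefore get
$$
\E_j^+G_A \ge \sum_i p_i\min\{q_i,q_{ij}^+\}^s \ge \frac12\sum_i p_iq_i^s-p^*H(\nu_j^+) \ge \frac G3.
$$
Together with the first inequality in (\ref{upper}), this shows that
$$
g \eq \frac{1}{|J|}\sum_{j \in J}\sum_i x_i(j)\,q_i^{n-1}(q_{ij}^+)^a
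=\E\langle\psi^+,\varphi_A\rangle+\frac{1}{|J|}\sum_{j \in J}\E_j^+G_A \ge \frac G4.
$$
On the other hand,
$$
-\E\langle\psi,\varphi_A\rangle=\frac{1}{|J|}\sum_{j \in J}\sum_i q_i^{n-1}\,\bar x_i(j)\big((q_{ij}^-)^a-(q_{ij}^+)^a\big).
$$
By (\ref{diff}), every term of this sum is nonnegative. If $x_i(j)=1$, then $\bar x_i(j)=q_i$, and by convexity the term is at least
$$
a\delta\,q_i^{n+1}(q_{ij}^+)^{a-1} \ge \tfrac12\,a\delta\,q_i^{n-1}(q_{ij}^+)^a.
$$
Therefore
$$
-\E\langle\psi,\varphi_A\rangle \ge \frac{a\delta g}{2} \ge \frac{KG}{1000\,s}.
$$
For $K>1000\,C$ this contradicts the second inequality in (\ref{upper}). Theorem~\ref{thApprox} is proved. \qed

\end{document}
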